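# Learning Monotone Polytrees with Hidden Variables, and Read-once Formulas from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a polynomial-time algorithm for learning singly connected Bayesian networks (polytrees) of binary variables with monotone conditional probability tables of bounded in-degree. The graph is unknown, any number of variables may be hidden, and no nondegeneracy is assumed. When the tables are noisy AND, OR or multiplexor gates, the in-degree may be unbounded, and the sample may also be conditioned on unknown evidence of arbitrarily small probability. The result contains both Schapire's theorem on probabilistic read-once formulas and the theorem of Cryan, Goldberg and Goldberg on two-state evolutionary trees. It shows that an unknown product distribution, restricted to the satisfying assignments of an unknown read-once formula, can be learned from positive examples alone. Hence read-once formulas are learnable against product distributions in the two-oracle model, which answers a question of Schapire. We also mark two limits of such methods. Evidence makes monotone tables of in-degree three as hard as noisy parity, and formulas that read each variable five times require superpolynomially many statistical queries under the uniform distribution.

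**Keywords:** computational learning theory, distribution learning, polytrees, hidden variables, read-once formulas, positive examples

## 1. Introduction

This paper shows how to learn tree-shaped probabilistic networks of which only some nodes are observed. The algorithm consults only the joint frequencies of a constant number of variables at a time. Its running time does not depend on the number of hidden nodes, on the strength of the dependencies, or on the rarity of the event by which the sample was selected.

The networks are Pearl's (1988) *polytrees*, in which a node may have several parents and several children but there is no undirected cycle. We require each node to be binary and to respond monotonically, upward or downward, to each parent (Wellman, 1990). We prove that the distribution of the $n$ visible nodes can be learned to accuracy $\epsilon$ in time polynomial in $n$ and $1/\epsilon$ in each of two cases:

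- The tables are arbitrary monotone tables of bounded in-degree.
- The tables are noisy AND, OR or multiplexor gates of any in-degree, or read-once compositions of these, and the distribution is conditioned on the values of any set of nodes.

Two extreme cases were known. Schapire (1994) learned probabilistic read-once formulas on product distributions. These are networks in which every node has at most one child, the inputs and output are visible, and there is no conditioning. Cryan, Goldberg and Goldberg (2001) learned two-state evolutionary trees, in which every node has at most one parent. Their class includes mixtures of two product distributions, also learned by Freund and Mansour (1999). To our knowledge, no comparable guarantee was known when hidden common causes and hidden common effects occur together.

Later work on hidden trees has kept the restriction to one parent. Mossel and Roch (2006) and Hsu, Kakade and Zhang (2012) allow more states but need nonsingular transitions. Choo, Dagan, Daskalakis and Kandiros (2022) improve the bounds for latent-tree Ising models. Rebane and Pearl (1987) and Dasgupta (1999) study polytrees with no hidden nodes. Kearns and Mansour (1998) learn two-layer noisy-OR networks, which need not be trees, under strong restrictions on their parameters.

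Conditioning is what connects the problem to learning from positive examples. Schapire asked whether his method extends to the *two-oracle model*, in which the hypothesis must be accurate on the positive and the negative examples separately. Kearns, Li, Pitt and Valiant (1987) had treated read-once DNF under the uniform distribution. The difficulty is that one class may have exponentially small probability, so that an ordinary PAC learner is free to ignore it. We answer the question affirmatively by learning the distribution of each class.

Learning such a distribution is the problem of De, Diakonikolas and Servedio (2015). Under the uniform distribution, they solved it in polynomial time for halfspaces and in quasi-polynomial time for DNF. Our result adds read-once formulas of any depth, with noise at every gate and an unknown product distribution. Fotakis, Kalavasis and Tzamos (2020) and Chauhan and Panageas (2026) pursue the different goal of recovering the untruncated product distribution, which requires conditions on the truncating set.

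The proof has two parts. The first shows that pairwise covariances control all dependence across the tree. Without conditioning this follows from association. With conditioning, association fails, since causes explain one another away, and we use a coupling instead.

The second part concerns a greedy procedure that replaces a few variables by one of them. The procedure need not recover the true tree, and a step that is only approximately valid could in principle be amplified by the other steps. We prove that the errors merely add. The main tool is that a long path of the tree, if its ends are correlated, can be summarized by what hangs from three of its vertices.

Three ingredients are borrowed. Splitting the variables by a covariance threshold follows Cryan, Goldberg and Goldberg, and resembles Schapire's first stage. Merging sibling leaves is standard in tree reconstruction (Choi, Tan, Anandkumar and Willsky, 2011). Equation (4) below is the observable-operator identity of Jaeger (2000) and of Hsu, Kakade and Zhang.

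Finally, Schapire asked about formulas that are not read-once. General formulas are cryptographically hard under the uniform distribution (Kharitonov, 1993), but those constructions read each variable many times. We show that five reads already defeat every polynomial statistical query algorithm.

## 2. Preliminaries

A *network* is a finite directed acyclic graph with a random bit at each node. The node's *table* gives the probability that its bit is 1 as a function of its parents' bits. The network is a *polytree* if it has no undirected cycle. A table is *monotone* if, for each parent, it is either nondecreasing in that parent for all values of the others, or nonincreasing for all values of the others. Every table with one parent is monotone.

Some nodes $x_1,\ldots,x_n$ are *visible*. *Evidence* is an assignment of positive probability to some set of nodes. The target $P$ is the distribution of the visible bits given the evidence. The learner receives independent examples from $P$. It knows neither the network nor the evidence.

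For $k\ge2$, call $P$ *$k$-admissible* if it arises from a polytree with monotone tables and in-degree at most $k$, where either $k=2$ or there is no evidence.

A *read-once real formula*, in Schapire's sense, is built from products and from affine maps $[0,1]^r\to[0,1]$, with each variable used at most once. Noisy AND, OR and multiplexor gates are examples. A table given by such a formula can be simulated with hidden monotone nodes of in-degree two. A product is a chain of AND nodes. An affine map, after some inputs are complemented, is a unary affine map applied to a convex combination. A convex combination is a chain of nodes that each copy one of two parents at random. Thus polytrees with these tables give 2-admissible distributions, under any evidence.

We use the learning model of Kearns et al. (1994). With probability $1-\delta$, the learner must output a distribution $H$ that can be evaluated and sampled in polynomial time and satisfies

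$$\|P-H\|_1=\sum_x|P(x)-H(x)|\le\epsilon .$$

We assume $\epsilon\le1$. We identify variables with their indices, write $P_A$ for the marginal on a set $A$, and put $C_{ab}=\mathrm{Cov}(x_a,x_b)$. Unsubscripted norms of vectors and matrices are Euclidean (Frobenius) norms.

## 3. The learning algorithm

The algorithm has three stages. Stage I divides the variables into nearly independent groups. Stage II approximates the distribution of each group by a signed measure, that is, one that may take negative values. Stage III turns these measures into a distribution.

Throughout, $P$ is $k$-admissible and $k$ is constant. Put $\Delta=k+1$, $d=7\Delta^2$, and

$$\beta_0=\frac{\epsilon}{2^{\Delta+4}n^2},\qquad K=\frac8{\beta_0},\qquad \rho=\frac{\epsilon}{4n^2},\qquad \theta=\frac{\rho}{3\Delta K(2K)^\Delta}.$$

A further inverse polynomial $\eta\le\theta$ is fixed in Lemma 8. Let $\tau=\eta/K^2$.

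The algorithm draws one sample, and hats denote its empirical quantities. We assume that every event depending on at most $d+\Delta$ variables has empirical probability within $\tau$ of its true probability. By Hoeffding's inequality, $O(\tau^{-2}\log(n/\delta))$ examples ensure this with probability $1-\delta$. Covariances between indicators of such events, on at most $d+\Delta$ variables in all, are then accurate to $3\tau$.

### 3.1. Some preliminary facts

We may assume that the polytree is connected, since components can be joined by hidden children with constant tables.

We redraw it as a *wire tree*, whose edges, called wires, carry bits. There is a vertex for each table, with wires for the node and its parents. There is a vertex of degree one for each piece of evidence, and a leaf for each visible variable. All wires belonging to one node are joined by a tree of equality constraints of degree at most three.

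This tree has degree at most $\Delta$. The probability of an assignment to its wires is proportional to a product of nonnegative weights, one for each vertex.

In a tree with leaf set $V$, the *branches at a vertex* are the sets of leaves in the components left when that vertex is deleted. Equivalently, a branch is the set of leaves on one side of an edge.

**Lemma 1** *Every set $V$ of at least two visible variables is the leaf set of a tree, called its skeleton, with internal degrees between 3 and $\Delta$ and a wire assigned to each edge. If $A$ is a union of branches at one vertex, then $x_A$ and $x_{V\setminus A}$ are independent given the wires leading to those branches.*

**Proof:** Take the subtree of the wire tree spanned by $V$. Contract each path through vertices of degree two to one edge, and assign to it any wire of that path. Fixing the stated wires splits the product of weights into two factors. ■

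In particular, let $A$ be a branch with wire $z$, and let $B=V\setminus A$. The matrix $P_V(x_A,x_B)$ has rank at most two. For functions $\phi$ of $x_A$ and $\psi$ of $x_B$,

$$\mathrm{Cov}(\phi,\psi)=\mathrm{Var}(z)\,\partial\phi\,\partial\psi, \tag{1}$$

where $\partial\phi=\mathbf E[\phi\mid z=1]-\mathbf E[\phi\mid z=0]$. If $z$ is constant, we set $\partial\phi=0$.

Call a coupling of two random bit vectors *one-way* if, in each coordinate, at most one of the disagreements $(0,1)$ and $(1,0)$ has positive probability. The direction may vary with the coordinate.

**Lemma 2** *Let $k=2$, with any evidence, and let $z$ be a nonconstant wire. The distributions of the wires on one side of $z$, given $z=0$ and given $z=1$, have a one-way coupling.*

**Proof:** We use induction on the size of that side. Consider its first vertex. It suffices to couple the other wires at this vertex in a one-way manner. Beyond a wire that agrees, we then use identical values. Beyond a wire that disagrees, which it always does in the same direction, we use the inductive coupling.

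A single bit can always be coupled one-way, so suppose there are two other wires $u,w$. If $g$ is the weight of the vertex, then

$$e(u,w):=\Pr[u,w\mid z=1]-\Pr[u,w\mid z=0]=m(u)\,m'(w)\left(\frac{g(1,u,w)}{c_1}-\frac{g(0,u,w)}{c_0}\right)$$

with $m,m'\ge0$ and $c_0,c_1>0$. We claim that $e$ is not a *checkerboard*, that is, positive on one diagonal of $\{0,1\}^2$ and negative on the other. There are three cases.

- The vertex is an equality. Then $e(0,1)=0$.
- The vertex is a table $p(u,w)$ with output $z$. The parenthesis is an increasing function of $p(u,w)$. It is therefore monotone in $u$, in the same direction for both values of $w$.
- The vertex is a table $p(z,u)$ with output $w$, say nondecreasing in $z$. If $c_1\le c_0$, then $e(u,1)\ge0$ for both values of $u$. Otherwise $e(u,0)\le0$ for both.

Each case excludes a checkerboard.

Now leave the common mass of the two distributions in place, and move the rest from the points where $e<0$ to the points where $e>0$. If there is at most one point of either kind, each coordinate changes in only one direction. Otherwise the two kinds form opposite sides of the square. One coordinate then always changes in the same direction, and we couple the other one-way. ■

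**Lemma 3** *Let $A$ be a union of branches at a vertex of the skeleton of $V$, and let $B=V\setminus A$. Then*

$$\|P_V-P_A\otimes P_B\|_1\le2^{\Delta+2}\sum_{a\in A,\,b\in B}|C_{ab}|.$$

**Proof:** Assume $A$ and $B$ are nonempty, and let $Z=P_V-P_A\otimes P_B$.

*Case 1: $k=2$.* Degrees are at most three, so $A$ and $B$ are the two sides of an edge, with wire $z$. If $z$ is constant then $Z=0$. Otherwise, (1) gives

$$Z=\mathrm{Var}(z)\,(P_A^1-P_A^0)\otimes(P_B^1-P_B^0),$$

where superscripts indicate the value of $z$. In the coupling of Lemma 2, coordinate $a$ disagrees with probability exactly $|\partial x_a|$. Hence $\|P_A^1-P_A^0\|_1\le2\sum_a|\partial x_a|$, and likewise for $B$. By (1) again, $\|Z\|_1\le4\sum|C_{ab}|$.

*Case 2: there is no evidence.* Because the graph is a tree, we can complement nodes so that every table is nondecreasing. Every node is then a nondecreasing function of independent uniform variables. Therefore any two nondecreasing functions of $x$ have nonnegative covariance (Esary, Proschan and Walkup, 1967).

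We follow Newman (1980). Let $\phi(x_A)$ and $\psi(x_B)$ be bounded by 1, and put $\phi_0=2\sum_Ax_a$ and $\psi_0=2\sum_Bx_b$. The functions $\phi_0\pm\phi$ and $\psi_0\pm\psi$ are nondecreasing. Adding their covariances in pairs gives

$$|\phi^{T}Z\psi|=|\mathrm{Cov}(\phi,\psi)|\le\mathrm{Cov}(\phi_0,\psi_0)=4\sum|C_{ab}|.$$

By Lemma 1, $Z$ has rank $r\le2^\Delta$. By Auerbach's lemma, its row space has a basis of $\ell_1$-unit vectors whose coordinate functionals have norm one. These extend to functions $\psi_1,\ldots,\psi_r$ bounded by 1, and every row $y$ satisfies $\|y\|_1\le\sum_s|y\cdot\psi_s|$. Summing over the rows, and choosing the signs $\phi$ separately for each $s$, gives $\|Z\|_1\le4r\sum|C_{ab}|$. ■

### 3.2. Stage I: separating uncorrelated groups

Choose $\beta\in[\beta_0,2\beta_0]$ at distance more than $3\tau$ from every $|\hat C_{ab}|$, $a\ne b$. This is possible since $3\tau n^2<\beta_0$. Let $G$ be the graph that joins $a$ and $b$ when $|\hat C_{ab}|\ge\beta$. By the choice of $\beta$, its edges are exactly the pairs with $|C_{ab}|\ge\beta$.

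**Lemma 4** *$P$ is within $\ell_1$-distance $\epsilon/2$ of the product of its marginals on the components of $G$.*

**Proof:** Let $V$ be a union of at least two components. We show that one of them is a union of branches at a vertex of the skeleton of $V$.

Suppose edges $\{a,b\}$ and $\{a',b'\}$ of $G$ cross the same skeleton edge, with $a,a'$ on the same side. By (1), $C_{ab'}C_{a'b}=C_{ab}C_{a'b'}$. Thus $\{a,b'\}$ or $\{a',b\}$ is an edge of $G$. So at most one component crosses any skeleton edge.

A singleton component is itself a branch. If there is none, root the skeleton at an internal vertex and take a component $A$ whose lowest common ancestor $u$ is deepest. For each branch below $u$ that meets $A$, the component $A$ crosses the edge leading to that branch. Another component meeting this branch could not lie inside it, by the choice of $u$, and so would cross the same edge. Hence $A$ is a union of branches at $u$.

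Split off $A$ by Lemma 3, and repeat. Each pair of variables in different components is charged once, so the total error is at most $2^{\Delta+2}n^2\beta\le\epsilon/2$. ■

From now on we work in one component $V_0$. Monotonicity will not be used again.

### 3.3. Stage II: merging variables

The algorithm maintains a set $V\subseteq V_0$ of *representatives* such that $G[V]$ is connected. Each $v\in V$ has a *cluster* $U_v\ni v$, and the clusters partition $V_0$. It also has a real *kernel* $L_v(\omega\mid\xi)$, where $\omega$ is an assignment to $U_v$ and $\xi\in\{0,1\}$.

Kernels may be negative, but they are *consistent*: the sum of $L_v(\omega\mid\xi)$ over those $\omega$ that give $x_v$ the value $\xi'$ is 1 if $\xi'=\xi$ and 0 otherwise. Initially $V=V_0$, the clusters are singletons, and the kernels are identities.

#### 3.3.1. The merge test

A *candidate* consists of a set $S\subset V$ with $2\le|S|\le\Delta-1$, a variable $i\in S$, and a variable $j\in T=V\setminus S$. We require that $\{i,j\}$ be an edge of $G$, and that $G[S\cup\{j\}]$ and $G[T\cup\{i\}]$ be connected.

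For $\sigma\in\{0,1\}^S$, let $1_\sigma$ be the indicator of $x_S=\sigma$, and define

$$\Lambda(\sigma\mid\xi)=\hat{\mathbf E}[1_\sigma]+(\xi-\hat{\mathbf E}[x_i])\,\frac{\widehat{\mathrm{Cov}}(1_\sigma,x_j)}{\hat C_{ij}},\qquad D_\sigma=1_\sigma-\Lambda(\sigma\mid x_i). \tag{2}$$

Note that $|D_\sigma|\le1+1/(4\beta)\le1/\beta\le K$.

The candidate *passes* if $|\hat{\mathbf E}[D_\sigma\chi]|\le\eta$ for every $\sigma$ and every indicator $\chi$ of an assignment to at most $d$ variables of $T$. Informally, $x_i$ can then stand in for $x_S$ as far as any $d$ other variables can tell.

While $|V|>\Delta$, the algorithm finds a passing candidate and *merges* it. It replaces $V$ by $T\cup\{i\}$, and gives $i$ the cluster $\bigcup_{v\in S}U_v$ and the kernel

$$L_i'(\omega\mid\xi)=\sum_\sigma\Lambda(\sigma\mid\xi)\prod_{v\in S}L_v(\omega_v\mid\sigma_v).$$

Here $\omega_v$ is the restriction of $\omega$ to $U_v$. By (2), $\Lambda(\cdot\mid\xi)$ has total mass 1 and gives mass $\xi$ to the event $\sigma_i=1$. So the new kernel is consistent.

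A merge only deletes variables from $V$. Lemma 1 therefore continues to apply to $V$ exactly, even when earlier merges disagree with the true network.

**Lemma 5** *If $|V|>\Delta$, some candidate passes. For every passing candidate, the true expectations in the test are at most $2\eta$ in absolute value.*

**Proof:** The true and empirical expectations of $D_\sigma\chi$ differ by at most $2\tau/\beta\le\eta$. This gives the second claim.

The skeleton of $V$ has at least two internal vertices. Hence it has an internal vertex all but one of whose neighbors are leaves. Let $S$ be those leaves, so that $S$ is a branch. In the notation of (1), let $i\in S$ maximize $|\partial x_i|$ and let $j\in T$ maximize $|\partial x_j|$.

If $\{a,b\}$ is an edge of $G$ with $a\in S$ and $b\in T$, then by (1) so are $\{a,j\}$, $\{i,b\}$ and $\{i,j\}$. Since $G[V]$ is connected, $(S,i,j)$ is a candidate.

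If (2) used true expectations, (1) would give $\mathbf E[D_\sigma\psi]=0$ for every function $\psi$ of $x_T$. Using empirical expectations changes $\Lambda$ by at most $4\tau/\beta^2$. Each test statistic is thus at most $6\tau/\beta^2\le\eta$. ■

#### 3.3.2. Summarizing branches and paths

It remains to show that every passing candidate is safe to merge. For the analysis, define a signed measure on $\{0,1\}^{V_0}$ by applying the current kernels to the *true* marginal on $V$:

$$Q(\omega)=\sum_{\xi\in\{0,1\}^V}P_V(\xi)\prod_{v\in V}L_v(\omega_v\mid\xi_v). \tag{3}$$

Initially $Q=P_{V_0}$. In Lemmas 6–8 we assume that $|V|\ge2$ and $\|Q\|_1\le2$.

Write $\langle F\rangle=\sum_\omega F(\omega)Q(\omega)$. For $A\subseteq V$, a *function on $A$*, or an *assignment to $A$*, will refer to all the variables in the clusters of $A$. By consistency, the marginal of $Q$ on the representatives is $P_V$. By (3), $Q$ has rank at most two across every edge of the skeleton of $V$.

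Let $\{a,b\}$ be an edge of $G[V]$. Put $\mathbf a=(1,x_a)^T$, $\mathbf b=(1,x_b)$ and $N=\langle\mathbf a\mathbf b\rangle$. Then $\det N=C_{ab}$, so $\|N^{-1}\|\le2/\beta\le K/4$.

Consider any skeleton edge separating $a$ from $b$. A bilinear form of rank two is determined by the rows and columns through an invertible $2\times2$ minor. So for $\phi$ on the side of $a$ and $\psi$ on the side of $b$,

$$\langle\phi\psi\rangle=\langle\phi\,\mathbf b\rangle\,N^{-1}\langle\mathbf a\,\psi\rangle. \tag{4}$$

Say that $A\subseteq V$ has an *$(s,\kappa,\gamma)$-summary* if there is a linear map $R$, from functions on $A$ to functions of a fixed set of at most $s$ representatives in $A$, such that

$$\|R\phi\|_\infty\le\kappa\|\phi\|_\infty\qquad\text{and}\qquad|\langle F-RF\rangle|\le\gamma\|F\|_\infty .$$

Here $F$ is any function on $V$, and $R$ acts on it with the variables outside $A$'s clusters held fixed.

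**Lemma 6** *Every branch has a $(1,K,0)$-summary. Also, $\sum_\omega|L_v(\omega\mid\xi)|\le K$ for all $v$ and $\xi$.*

**Proof:** Since $G[V]$ is connected, it has an edge $\{a,b\}$ with $a$ inside the branch and $b$ outside. Take $R\phi=\langle\phi\mathbf b\rangle N^{-1}\mathbf a$. Its norm is at most $2\sqrt2\cdot(K/4)\cdot\sqrt2=K$. Equation (4) gives $\langle F\rangle=\langle RF\rangle$ for products $F=\phi\psi$, and hence for all $F$.

For the branch $\{v\}$, the function $R1_\omega$ is the unique function $h(x_v)$ with $\langle h\mathbf b\rangle=\langle1_\omega\mathbf b\rangle$. By (3), it equals $L_v(\omega\mid x_v)$. The bound on the norm of $R$ is then the second claim. ■

Again let $\{a,b\}$ be an edge of $G[V]$. Let $u_1,\ldots,u_m$ be consecutive internal vertices of the skeleton path from $a$ to $b$. The *block* $B_t$ is the union of the branches at $u_t$ that contain neither $a$ nor $b$. We call $B_1\cup\cdots\cup B_m$ a *stretch*.

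A stretch may have nearly $n$ blocks. The next lemma shows that three of them suffice.

**Lemma 7** *For $0<\gamma\le1$, every stretch has a $(3\Delta,(nK/\gamma)^c,\gamma)$-summary, where $c$ depends only on $\Delta$.*

**Proof:** For $\phi$ on the stretch, define the $2\times2$ matrix $M(\phi)=N^{-1}\langle\mathbf a\phi\mathbf b\rangle$. Then $M(1)=I$. If $\phi$ involves only earlier blocks than $\psi$ does, (4) gives

$$M(\phi\psi)=M(\phi)M(\psi). \tag{5}$$

As $\omega$ ranges over the assignments to any set of blocks, the bound $\|Q\|_1\le2$ gives

$$\sum_\omega\|M(1_\omega)\|\le K. \tag{6}$$

Note that (6) does not deteriorate with the number of blocks.

*Choosing the blocks.* Put $\zeta=\gamma/(16nK^3)$. We construct spaces of matrices $W_0\subseteq\cdots\subseteq W_m$, with $W_0$ spanned by $I$.

To form $W_t$, start from $W_{t-1}$. Suppose there are a unit matrix $w\in W_{t-1}$ and a function $\phi$ on $B_t$, bounded by 1, such that $wM(\phi)$ is farther than $\zeta$ from the current space. Then add $wM(\phi)$ to the space and *mark* $B_t$. Repeat until no such pair remains. The matrices form a space of dimension four, so there are at most three additions in all.

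Each member of $W_t$ is $M(\chi)$ for a function $\chi$ on the marked blocks among $B_1,\ldots,B_t$. To see this, and to bound $\chi$, maintain an orthonormal basis whose members are represented by functions bounded by $q$. Initially $q=1$. A matrix $y$ in the span is then represented by a function $\chi_y$ with $\|\chi_y\|_\infty\le2q\|y\|$.

At an addition, $wM(\phi)=M(\chi_w\phi)$ by (5), and this matrix has norm at most $K$. Gram–Schmidt represents the new basis member by a function bounded by $(2q+2qK)/\zeta\le4Kq/\zeta$. Thus finally $q\le(4K/\zeta)^3$.

*Approximating the product.* Let $\Pi_t$ be orthogonal projection onto $W_t$. For assignments $\omega_1,\ldots,\omega_m$ to the blocks, write $M_t=M(1_{\omega_t})$, and define

$$Y_0=I,\qquad Y_t=\Pi_t(Y_{t-1}M_t),\qquad J_t=Y_{t-1}M_t-Y_t.$$

Fix $\omega_1,\ldots,\omega_{t-1}$. For each of the four entries of $J_t$, apply the stopping condition with $\phi(\omega_t)$ equal to the sign of that entry. This shows that

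$$\sum_{\omega_t}\|J_t\|\le4\zeta\|Y_{t-1}\|.$$

Let $e_t$ be the sum of $\|M_1\cdots M_t-Y_t\|$ over $\omega_1,\ldots,\omega_t$. We have

$$M_1\cdots M_t-Y_t=\sum_{s\le t}J_sM_{s+1}\cdots M_t.$$

By (5) and (6), it follows that $e_t\le\sum_{s\le t}4\zeta(K+e_{s-1})K$. Induction gives $e_t\le8n\zeta K^2\le K$.

*The summary.* For an assignment $\omega$ to the stretch, let $R1_\omega=\chi_{Y_m(\omega)}$. The norm of $R$ is at most $2q\sum_\omega\|Y_m(\omega)\|\le4qK$.

Let $\lambda$ and $\lambda'$ be assignments to the remaining leaves on the side of $a$ and on the side of $b$. Two applications of (4) give

$$\langle1_\lambda\,\phi\,1_{\lambda'}\rangle=\langle1_\lambda\mathbf b\rangle\,M(\phi)\,N^{-1}\langle\mathbf a1_{\lambda'}\rangle.$$

Take $\phi=1_\omega-R1_\omega$ and sum absolute values over $\lambda,\omega,\lambda'$. We obtain

$$|\langle F-RF\rangle|\le2\sqrt2\cdot e_m\cdot(K/4)\cdot2\sqrt2\,\|F\|_\infty\le\gamma\|F\|_\infty.$$

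The marked blocks consist of at most $3\Delta$ branches. Applying Lemma 6 to each adds no error and multiplies the norm by at most $K^{3\Delta}$. ■

#### 3.3.3. The effect of a merge

**Lemma 8** *There is a choice of $\eta$, inverse polynomial in $n/\epsilon$, for which merging any passing candidate changes $Q$ by at most $\rho$ in $\ell_1$-norm.*

**Proof:** Consider the subtree of the skeleton spanned by $S\cup\{j\}$, which has at most $\Delta$ leaves. Cutting it at its vertices of degree three or more leaves at most $2\Delta$ paths.

Since $G[S\cup\{j\}]$ is connected, each of these paths lies on the path between the ends of some edge of $G[S\cup\{j\}]$. The leaves hanging from its interior therefore form a stretch. The rest of $T$ consists of $j$ and the branches hanging from the cut vertices. So $T$ is partitioned into at most $2\Delta$ stretches and at most $\Delta^2$ branches.

Let $\psi$ be any function on $T$ bounded by 1. Apply summaries of these parts to $D_\sigma\psi$, one at a time. The factor $D_\sigma$ is unaffected, since it depends only on $x_S$. For each stretch, take $\gamma$ to be $\theta$ divided by the product of the norm bounds of the summaries already applied. Each stretch then changes $\langle D_\sigma\psi\rangle$ by at most $K\theta$.

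At the end, $\psi$ has become a function $\psi'$ of at most $6\Delta^2+\Delta^2=d$ representatives in $T$. The number of parts is constant, so $\|\psi'\|_\infty\le\kappa$, where $\kappa=(nK/\theta)^{c'}$ and $c'$ depends only on $\Delta$.

Set $\eta=\theta/(2^{d+1}\kappa)$. Since $Q$ agrees with $P$ on the representatives, Lemma 5 gives $|\langle D_\sigma\psi'\rangle|\le2^d\kappa\cdot2\eta=\theta$. Hence $|\langle D_\sigma\psi\rangle|\le3\Delta K\theta$. As $\psi$ was arbitrary,

$$\sum_{\omega_T}|\langle D_\sigma1_{\omega_T}\rangle|\le3\Delta K\theta.$$

Let $Q'$ be the measure (3) after the merge. By consistency of the kernels,

$$(Q-Q')(\omega_S,\omega_T)=\sum_\sigma\langle D_\sigma1_{\omega_T}\rangle\prod_{v\in S}L_v(\omega_v\mid\sigma_v).$$

Lemma 6 now gives $\|Q-Q'\|_1\le(2K)^\Delta\cdot3\Delta K\theta=\rho$. ■

By induction, after $t<n$ merges we have $\|Q-P_{V_0}\|_1\le t\rho\le1$. Thus the assumption $\|Q\|_1\le2$ holds throughout.

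### 3.4. Stage III: producing a distribution

When $|V|\le\Delta$, replace $P_V$ in (3) by the empirical marginal, and call the result $\hat Q$. By Lemma 6 this changes $Q$ by at most $2\tau K^\Delta\le\rho$. (For a singleton component the bound is immediate.) Hence

$$\|\hat Q-P_{V_0}\|_1\le|V_0|\,\rho. \tag{7}$$

The measure $\hat Q$ is stored as a tree, with a constant-size table for each merge and one at the root. The mass of any partial assignment can be computed exactly in polynomial time by summing from the leaves upward.

Order the variables of $V_0$. Define a distribution $H_{V_0}$ by giving the next bit, after a prefix $y$, probabilities proportional to $\max\{\hat Q(y0),0\}$ and $\max\{\hat Q(y1),0\}$. If both are zero, use a fair coin.

**Lemma 9** $\|H_{V_0}-P_{V_0}\|_1\le2n\|\hat Q-P_{V_0}\|_1$.

**Proof:** For a prefix $y$, let $p=(P(y0),P(y1))$, let $q$ be the pair of truncated masses, and let $h$ be the resulting pair of probabilities. Since $q=\|q\|_1h$,

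$$\big\|p-\|p\|_1h\big\|_1\le\|p-q\|_1+\big|\|q\|_1-\|p\|_1\big|\le2\|p-q\|_1.$$

Neither truncation nor marginalization increases the distance from $P$. So the sum of the left side over prefixes of a given length is at most $2\|\hat Q-P_{V_0}\|_1$. Now replace the conditional distributions of $P$ by those of $H_{V_0}$ one position at a time, from last to first. ■

### 3.5. Putting it all together

The algorithm outputs the product $H$ of the distributions $H_{V_0}$. By Lemma 4, equation (7) and Lemma 9,

$$\|P-H\|_1\le\epsilon/2+2n^2\rho=\epsilon.$$

There are fewer than $n$ merges, each found by examining $n^{O(\Delta^2)}$ statistics, and $1/\tau$ is polynomial in $n/\epsilon$. This proves our main result.

**Theorem 1** *For each fixed $k\ge2$ there is an algorithm with the following property. Given $\epsilon,\delta>0$ and examples from any $k$-admissible distribution $P$ on $\{0,1\}^n$, it outputs an efficiently evaluable and samplable distribution $H$ such that $\|P-H\|_1\le\epsilon$ with probability at least $1-\delta$. Its time and sample size are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. They do not depend on the number of hidden nodes, the entries of the tables, or the probability of the evidence.*

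A read-once real formula on independent inputs is a polytree. Taking its output as the evidence, we obtain:

**Corollary 1** *Let $f$ be an unknown read-once real formula and $\mu$ an unknown product distribution with $\mathbf E_\mu[f]>0$. The distribution proportional to $f(x)\mu(x)$ is learnable in polynomial time from its own examples. In particular, this holds for the uniform distribution on the satisfying assignments of a read-once formula over $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$.*

**Corollary 2** *Read-once formulas over $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$ are learnable in polynomial time against every product distribution in the two-oracle model. That is, given examples from $\mu^+=\mu(\cdot\mid f=1)$ and from $\mu^-=\mu(\cdot\mid f=0)$, one can find a hypothesis with error at most $\epsilon$ under each.*

**Proof:** Learn $H^+$ and $H^-$ to accuracy $\epsilon/2$, and predict 1 when $H^+(x)>H^-(x)$. This rule minimizes the sum of the two error probabilities under $H^+$ and $H^-$. For $f$ itself that sum is at most $\epsilon/2$. Passing back to $\mu^+$ and $\mu^-$ adds at most $\epsilon/2$. ■

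Theorem 1 also lets us predict any visible node $y$ from the others, $x$. The inequality in the proof of Lemma 9 gives

$$\mathbf E\big[|H(y=1\mid x)-P(y=1\mid x)|\big]\le\epsilon.$$

When $y$ is the output of a read-once real formula, this is Schapire's theorem, with a larger polynomial. The case of in-degree one gives the learnability of two-state evolutionary trees.

## 4. Limits of the method

Monotonicity cannot simply be dropped, since a chain of XOR nodes generates examples of noisy parity (compare Kearns et al., 1994; Mossel and Roch, 2006). The restriction to $k=2$ in the presence of evidence is needed for a similar reason.

**Theorem 2** *If monotone polytrees of in-degree three with evidence are learnable in polynomial time, then so is parity under the uniform distribution with any constant noise rate $\nu<1/2$.*

**Proof:** Let the parity involve $x_{i_1},\ldots,x_{i_m}$, and put $\lambda=2^{-n}$. The roots of the network are $x_1,\ldots,x_n$ and hidden nodes $z_0,\ldots,z_m$. Node $e_t$ has parents $z_{t-1},x_{i_t},z_t$ and table

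$$p(u,v,w)=\lambda^{3-u-v-w}\cdot\lambda^{u\oplus v\oplus w}.$$

Raising one parent multiplies the first factor by $1/\lambda$ and the second by at least $\lambda$. So the table is monotone. A root with $c$ children among the $e_t$ is given odds $\lambda^c$ of being 1. The visible label $y$ is $z_m$, flipped with probability $\nu$. The graph has no undirected cycle.

Condition on $z_0=0$ and on every $e_t=1$. The odds of the roots cancel the first factors of the tables. Thus $x$ is uniform, and each equation $z_t=z_{t-1}\oplus x_{i_t}$ fails independently with probability $\lambda/(1+\lambda)$.

Hence $(x,y)$ is within variation distance $n2^{-n}$ of a noisy parity example. Given an accurate $H$, comparing $H(x,0)$ with $H(x,1)$ predicts the parity. ■

We turn to cycles. Even those made by reading each input of a formula a bounded number of times are an obstacle. A *statistical query* algorithm sees only expectations of bounded functions of an example, to within a stated tolerance. Both Schapire's algorithm and ours are of this kind.

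We use a theorem of Blum et al. (1994). Suppose a class contains $D$ functions with values $\pm1$ whose pairwise correlations are at most $D^{-3}$ in absolute value. Then, for large $D$, learning it to error $1/4$ with tolerance $D^{-1/3}$ takes $\Omega(D^{1/3})$ queries.

**Theorem 3** *Consider formulas over $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$ in which each of $n$ variables appears at most five times. Any statistical query algorithm that learns them to error $1/4$ under the uniform distribution uses $n^{\Omega(\sqrt{\log n})}$ queries or tolerance $n^{-\Omega(\sqrt{\log n})}$.*

**Proof:** Write bits as $\pm1$. Let $r$ be the largest power of two with $r^2\le\frac14\log_2n$. Form $m=\lfloor\sqrt n\rfloor$ disjoint groups, each consisting of $\ell=\lfloor\sqrt n/r\rfloor$ packets of $r$ variables. Let $s_{tj}$ be the common value of the variables in packet $j$ of group $t$ if they agree, and 0 otherwise.

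For a set $A$ of $r$ packet indices, let $c_t=\prod_{j\in A}s_{tj}^2$. The function $f_A$ outputs $\prod_{j\in A}s_{tj}$ for the first $t$ with $c_t=1$, and outputs 1 if there is no such $t$.

The condition $c_t=1$ has a formula reading each variable twice. The standard formula for the parity of $r$ bits reads each bit $r$ times. Substitute the $r$ different variables of a packet for these occurrences, and call the result $\pi_t$. Then $f_A$ is computed by the recursion

$$F_t=(c_t\wedge\pi_t)\vee(\neg c_t\wedge F_{t+1}),$$

with $F_{m+1}$ constant. This reads each variable at most five times.

Each $c_t$ equals 1 with probability at least $n^{-1/4}$. So, except with probability $e^{-\Omega(n^{1/4})}$, $f_A$ agrees with

$$g_A=\sum_t\ \prod_{t'<t}(1-c_{t'})\prod_{j\in A}s_{tj}.$$

Negating all variables of one packet negates the $t$-th term if the packet is in $\{t\}\times A$, and otherwise leaves that term unchanged. Hence $g_A$ and $g_{A'}$ are orthogonal whenever $A\ne A'$.

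We thus have $\binom{\ell}{r}=n^{\Theta(\sqrt{\log n})}$ functions with pairwise correlations $e^{-\Omega(n^{1/4})}$, and the cited theorem applies. ■

## 5. Conclusion and open problems

We have shown that monotone binary polytrees can be learned with any set of nodes hidden. For the gates of probabilistic read-once formulas, they can also be learned under any evidence.

The exponent in our analysis is large and grows with the in-degree, and the hypothesis is not itself a monotone network. Can a network be output with a modest polynomial bound? Can sigmoid tables of unbounded in-degree be handled? Is there a condition on hidden variables with more than two states that plays the part of monotonicity in Lemma 3?

Theorem 2 uses nodes with two children, so it leaves open whether read-once formulas over every finite monotone basis are learnable from positive examples. Theorem 3 leaves open the formulas that read each variable two, three or four times.
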